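# Homotopy method with Õ(√n) Newton steps for monotone, jointly convex generalized Nash equilibrium problems with polynomial data of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized Nash equilibrium problems in $n$ variables with shared affine equations, $m$ shared convex polynomial inequalities, and a polynomial pseudo-gradient that is monotone on $\mathbb R^n$. The degree is fixed, and the feasible set may be unbounded. We construct a homotopy whose initial point has to satisfy only the inequalities, strictly. If the variational KKT system has a solution of known size, the homotopy reaches an $\varepsilon$-equilibrium in $O(\sqrt n\,\log^6(4mn)\log\Lambda)$ deterministic Newton steps, where $\Lambda$ bounds $1/\varepsilon$, the data, that solution and the reciprocal initial slacks. Each step solves one explicit linear system of order $O(n^2)$. No self-concordance, scaled Lipschitz or coercivity condition is assumed. The construction also gives a computable self-concordant barrier with parameter $O(n\log^{12}(4mn))$ for every strictly feasible system of convex polynomial inequalities of fixed degree whose solution set contains no line.

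*2020 Mathematics Subject Classification.* Primary: 90C33, 90C51; Secondary: 65H20, 91A10.

*Key words and phrases.* Generalized Nash equilibrium problem, homotopy method, iteration complexity, self-concordant barrier.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the decisions of a player's rivals affect both that player's cost and the available strategies. Such problems arise whenever several agents draw on common resources; see the survey [9]. A central class, going back to Rosen [21], has shared convex constraints and a monotone pseudo-gradient.

Xu, Dai and Yu [23] applied a combined homotopy to bounded GNEPs with equality and inequality constraints. Fan, Jiang and Li [10] turned to unbounded sets, and perturbed the equations so that the initial point need not satisfy them. They compare the two methods by counting Euler–Newton iterations on polynomial games. Their analysis, which rests on Sard's theorem, gives no bound on that count. We ask how few Newton steps a homotopy needs.

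Interior point theory answers this question under additional hypotheses. The constraints must come with a self-concordant barrier, and the operator must be compatible with it [19] or satisfy a condition of scaled Lipschitz type [13, 20]. The complexity analysis of the combined homotopy in [24] also assumes self-concordance. These conditions already fail for the logarithmic barrier of $x^4\le1$ and for the operator $(x-1)^3$. Semidefinite representations cover sos-convex constraints [11], but not every convex polynomial is sos-convex [1].

Even under these hypotheses, the logarithmic barrier leads to a bound of order $\sqrt m$ for $m$ constraints. Lee and Sidford [15] replaced this by $\sqrt n$, up to logarithms, for linear constraints in $n$ variables. For convex quadratic constraints, Anstreicher [4] obtained $(mn)^{1/4}$. The universal barrier [19] and the entropic barrier [5] have parameter $O(n)$ on every convex body. However, they are defined by integrals over convex bodies, and they do not remove the condition on the operator.

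Other methods avoid these hypotheses at a different price. Proximal Newton and higher-order methods [2, 25] have step bounds that are powers of $1/\varepsilon$ for merely monotone problems. Cutting plane methods [3] depend on $\log(1/\varepsilon)$, but their step bounds are at least linear in $n$. The polynomial-time algorithm of Slot, Steurer and Wiedmer [22] for minimizing a convex polynomial over a polyhedron is of this kind.

In this paper we keep the regularizing term and the perturbed equations of [10], and replace the moving point by a probability distribution whose centre and shape both move. All expectations are explicit polynomials, so the method is deterministic. For data of fixed degree we prove two results.

* Suppose that the constraints are shared, the inequalities are convex polynomials, the equations are affine, and the pseudo-gradient is a polynomial map monotone on $\mathbb R^n$. Given a point that satisfies the inequalities strictly and a bound on one variational KKT solution, $O(\sqrt n\log^6(4mn)\log\Lambda)$ Newton steps give an $\varepsilon$-equilibrium (Theorem 2.10, where $\Lambda$ is defined).
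* Every strictly feasible system of convex polynomial inequalities whose solution set contains no line has a self-concordant barrier with parameter $O(n\log^{12}(4mn))$. It is obtained by minimizing an explicit function over one matrix (Theorem 2.11).

To our knowledge, no path-following bound polynomial in $n$, $m$ and $\log\Lambda$ was known for this class of games. The logarithmic dependence on $m$ appears to be new, among deterministic methods with steps of polynomial cost, even for one player with quadratic constraints. Our class is narrower than the one considered in [10]. Example 3.1 shows that some restriction is necessary.

Two ingredients come from earlier work. An expected cost minus a log-determinant is the objective of Gaussian variational inference [7, 14], and Gaussian smoothing has been used in continuation [17] and in parallel optimization [6]. The high power in our barrier comes from the extremal problem of Lewis [16], and for linear constraints the barrier is a variant of the one in [15]. What we add is a set of estimates for monotone polynomials, losing only logarithms in the dimension, that make the two ideas work together.

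Section 2 constructs the homotopy and proves both theorems. Section 3 gives examples, and Section 4 concludes.

## 2. Generalized Nash equilibrium problem and homotopy method

Write $x=(x^1,\dots,x^N)=(x^{-i},x^i)\in\mathbb R^n$. Player $i$ solves
$$\min_{x^i}\ u_i(x^{-i},x^i)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{1}$$
where $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$. Constraints on a single player's variables are included. We take $m\ge1$, adding $g\equiv-1$ if necessary. Put
$$\Box u=(\nabla_{x^i}u_i)_{i=1}^N,\qquad \tilde C=\{g\le0\},\qquad \tilde C^0=\{g<0\},\qquad C=\tilde C\cap\{h=0\}.$$
A *variational equilibrium* is a point $x\in C$ with $\langle\Box u(x),y-x\rangle\ge0$ for all $y\in C$. When $\Box u$ is monotone, each $u_i$ is convex in $x^i$, so such a point solves (1). The variational KKT system is
$$\Box u(x)+\nabla g(x)\lambda+\nabla h\,\beta=0,\qquad 0\le\lambda\perp-g(x)\ge0,\qquad h(x)=0.\tag{2}$$

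For this system, the homotopy of [10] takes the form
$$(1-\mu)(\Box u+\nabla g\lambda+\nabla h\beta)+\mu(x-x^{(0)})=0,\qquad \lambda_jg_j(x)=\mu\lambda_j^{(0)}g_j(x^{(0)}),\qquad h(x)=\mu\beta .$$
Eliminating $\lambda$ and $\beta$ leaves a logarithmic barrier and a quadratic penalty. We modify this equation under the following assumption.

**Assumption 1.** Let $d\ge1$ be fixed.

* (A1) $\Box u$ is a polynomial map of degree at most $d$, monotone on $\mathbb R^n$. Each $g_j$ is a convex polynomial of degree at most $d$, and $h$ is affine.
* (A2) A point $x^{(0)}\in\tilde C^0$ is given.
* (A3) A number $R\ge1$ is given such that (2) has a solution with $|x^*-x^{(0)}|\le R$ and $|\beta^*|\le R$.

Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the spectral norm. We write $\operatorname{sym}Z=(Z+Z^T)/2$ and $S[v,v']=v^TSv'$. The constants $c$, $c_1$ and those in $O(\cdot)$, $\lesssim$, $\gtrsim$ depend only on $d$.

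**The homotopy equation.** Let $\xi$ be standard Gaussian in $\mathbb R^n$, let $\zeta$ be independent and uniform on $[1,2]$, and put $\eta=\zeta\xi$. Then $\mathbb E\eta\eta^T=\frac73I$. A *state* is a pair $z=(x,A)$ with $A$ an invertible matrix. It represents the random point $X=x+A\eta$.

Let $q=\lceil\log_2(4mn)\rceil$, and let $\kappa\in(0,\frac14]$ be the constant fixed in Lemma 2.4. Define
$$s_j=-\mathbb Eg_j(X),\qquad \rho_j=\big(|A^T\nabla g_j(x)|^2+g_j(x)^2\big)^{1/2},\qquad r_j=\kappa\rho_j/s_j.$$
A state is *admissible* if all $s_j>0$. Jensen's inequality then gives $x\in\tilde C^0$ and $s_j\le-g_j(x)\le\rho_j$. For admissible states put
$$\psi_j=-\log s_j+\frac{r_j^{2q}}{2q},\qquad \Psi=\frac1m\sum_j\psi_j,\qquad \omega_j=\frac{r_j^{2q}}m,\qquad\bar\omega_j=\omega_j+\frac1m .$$
Since $r^{2q-1}\le1+r^{2q}$,
$$\omega_js_j/\rho_j\le\kappa\bar\omega_j.\tag{3}$$

For a monotone polynomial map $F$ define
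$$H(z)=\Big(A^T\big(\mathbb EF(X)+\nabla_x\Psi(z)\big),\ M-I\Big),$$
$$M=A^T\Big(\mathbb E\,\zeta^2\Big[\operatorname{sym}DF(X)+\sum_j\frac{\bar\omega_j}{s_j}\nabla^2g_j(X)\Big]+\sum_j\frac{\omega_j}{\rho_j^2}\nabla g_j(x)\nabla g_j(x)^T\Big)A.$$
Our homotopy equation is $H_\mu(z)=0$ for $0<\mu<\infty$, where $H_\mu$ is the map $H$ formed with
$$F_\mu(x)=\frac1\mu\Box u(x)+\frac{R^2}{\mu^2}\nabla h\,h(x)+\alpha\,(x-x^{(0)}).\tag{4}$$
Here $\alpha=R^{-2}(1+\mu/\mu_0)$ and $\mu_0=1+R(|\Box u(x^{(0)})|+|h(x^{(0)})|)$. The map $H_\mu$ is rational in $(x,A)$, because the moments of $\eta$ are explicit rational numbers.

**The Newton step.** Let $\mathcal H=\mathbb R^n\times\mathbb R^{n\times n}$, and let $\mathcal H_s$ be the subspace with symmetric second component. For $w=(v,B)\in\mathcal H$ put
$$w(y)=v+By,\qquad z\oplus w=(x+Av,\ A(I+B)).$$
The *lift* of a polynomial map $F$ is the map $\widehat F:\mathcal H\to\mathcal H$ given by
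$$\langle\widehat F(w),w'\rangle=\mathbb E\langle F(\eta+w(\eta)),w'(\eta)\rangle .$$
At a state $z$, let $F^z(y)=A^TF(x+Ay)$ and
$$G(w)=(G_1(w),G_2(w))=\widehat{F^z}(w)+\nabla_w\Psi(z\oplus w).$$
Gaussian integration by parts gives $\mathbb EF^z(\eta)\eta^T=\mathbb E\zeta^2DF^z(\eta)$. Hence $\operatorname{sym}G_2(0)=M$ and $H(z)=(G_1(0),M-I)$. Since $(z\oplus w)\oplus w'=z\oplus(w+(I+B)w')$, for $w\in\mathcal H_s$ we have
$$H(z\oplus w)=\big((I+B)G_1(w),\ \operatorname{sym}((I+B)G_2(w))-I\big).\tag{5}$$
We drop the invertible factor in the first component and linearize. The *Newton step* is $z\mapsto z\oplus w$, where $w\in\mathcal H_s$ solves
$$\mathcal Jw:=\big(DG_1(0)w,\ \operatorname{sym}(DG_2(0)w+BG_2(0))\big)=-H(z).\tag{6}$$

The analysis uses the following standard facts.

**Lemma 2.1.** *Let $f$ be a polynomial of degree at most $k$ on a Euclidean space of any dimension.*

(i) *If $|f|\le1$ on the ball of radius $1/10$, then $|f|$ and $|\nabla f|$ are bounded on the unit ball by a constant depending only on $k$.*

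(ii) $(\mathbb Ef(\xi)^2)^{1/2}\le3^k\,\mathbb E|f(\xi)|$.

Part (i) follows by restricting to lines, since all norms on univariate polynomials of degree at most $k$ are equivalent. We also use that equivalence directly. Part (ii) follows from Hölder's inequality and the hypercontractive bound $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$ [18], [12, Chapter 5].

For a monotone polynomial map $F$ of degree at most $d$, put $S=\operatorname{sym}DF\succeq0$ and
$$W=\mathbb E\zeta^2S(\eta),\qquad \mathcal E(w)=\mathbb ES(\eta)[w(\eta),w(\eta)]+\operatorname{tr}(B^TWB).$$
We call $\mathcal E$ the *energy* of $F$. Both $W$ and $\mathcal E$ are linear in $F$, and $\mathbb ES(\eta)\preceq W\preceq4\,\mathbb ES(\eta)$.

**Lemma 2.2.** *For all $w=(v,B)\in\mathcal H$:*

(i) $\mathcal E(w)\lesssim q\|W\|\,|w|^2$.

(ii) *If $|w_0|\le1/10$ and $0\le t\le2$, then*
$$\mathbb ES(t\xi+w_0(t\xi))[w(t\xi),w(t\xi)]\lesssim\mathcal E(w).$$
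*In particular, $S(y)[v,v]\lesssim\mathcal E(w)$ and $\mathbb ES(y+t\xi)\preceq O(1)W$ for $|y|\le1/10$.*

*Proof.* (i) It suffices to bound the seminorm $\nu(B)=(\mathbb ES(\eta)[B\eta,B\eta])^{1/2}$. If $B$ is skew, rotation invariance gives $\widehat F_2(0,e^{tB}-I)=\widehat F_2(0)e^{tB}$. Differentiating and pairing with $B$ gives $\nu(B)^2=\operatorname{tr}(B^TWB)$.

Let $\Pi$ be an orthogonal projection of rank $k$, and put
$$f(t)=\mathbb E\langle F(\eta-\Pi\eta+t\Pi\eta),\Pi\eta\rangle.$$
This polynomial is nondecreasing, $f(0)=0$ by symmetry, and $f(1)=\operatorname{tr}(W\Pi)$. Therefore $\nu(\Pi)^2=f'(1)\lesssim f(1)\le k\|W\|$.

If $B\succeq0$ has eigenvalues $b_1\ge\dots\ge b_n\ge b_{n+1}=0$, then $B=\sum_k(b_k-b_{k+1})\Pi_k$ with $\Pi_k$ of rank $k$. Thus
$$\nu(B)\lesssim\|W\|^{1/2}\sum_kb_k(\sqrt k-\sqrt{k-1})\le\|W\|^{1/2}(1+\log n)^{1/2}|B|.$$
A general $B$ is the sum of a skew, a positive semidefinite and a negative semidefinite matrix, each of norm at most $|B|$.

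(ii) First let $t\in[1,2]$, $w_0=(v_0,B_0)$, $T=I+B_0$ and $Y=v_0+tT\xi$. The density of $Y$ with respect to the law of $t\xi$ has second moment
$$\det\big(I-(TT^T-I)^2\big)^{-1/2}\exp\big(t^{-2}v_0^T(2I-TT^T)^{-1}v_0\big)\le2.$$
Also $w(t\xi)=w(Y)+Bk(Y)$, where $k(y)=(T^{-1}-I)y-T^{-1}v_0$ satisfies $\mathbb E|k(t\xi)|^2\lesssim1$. Apply the Cauchy–Schwarz inequality and Lemma 2.1(ii) to the nonnegative polynomial $S[w+Bk,w+Bk]$. With all functions on the right evaluated at $t\xi$, this gives
$$\mathbb ES(Y)[w(t\xi),w(t\xi)]\lesssim\mathbb ES[w,w]+\mathbb E\big(\operatorname{tr}(B^TSB)\,|k|^2\big)\lesssim\mathbb ES[w,w]+\mathbb E\operatorname{tr}(B^TSB).$$
The last step uses the same two inequalities again.

The left side is a nonnegative polynomial in $t$, and we have shown that its integral over $[1,2]$ is $O(\mathcal E(w))$. It is therefore $O(\mathcal E(w))$ on $[0,2]$. The two special cases are $t=0$ and $B=0$. ∎

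The case $t=0$ is the reason for the random radius $\zeta$: the averaged derivative controls the derivative at the centre.

**Lemma 2.3.** *Let $F=\nabla p$, where $p$ is a convex polynomial of degree at most $d$. Put $a=\nabla p(0)$ and $\tau=\mathbb Ep(\eta)-p(0)$. Then $\tau\le\operatorname{tr}W\lesssim\tau$, and*
$$\big|\mathbb E\langle\nabla p(\eta),w(\eta)\rangle-\langle a,v\rangle\big|^2+|S(0)v|^2\lesssim\tau\,\mathcal E(w).$$

*Proof.* The polynomial $f(t)=\mathbb Ep(t\xi)-p(0)$ is convex and nonnegative, vanishes at $0$, and has mean $\tau$ on $[1,2]$. Since $\operatorname{tr}W=\mathbb E\zeta f'(\zeta)$, the first claim follows. Also $\mathbb ES(t\xi)[\xi,\xi]=f''(t)\lesssim\tau$ on $[0,2]$.

The function $k(t)=\mathbb E\langle\nabla p(t\xi),w(t\xi)\rangle$ has $k(0)=\langle a,v\rangle$ and
$$k'(t)=\mathbb ES(t\xi)[\xi,w(t\xi)]+t\langle\mathbb ES(t\xi),B\rangle.$$
By the Cauchy–Schwarz inequality and Lemma 2.2(ii), both terms are $O(\sqrt{\tau\mathcal E(w)})$ on $[0,2]$. This bounds $\mathbb Ek(\zeta)-k(0)$. Finally, $|S(0)v|^2\le\|S(0)\|\,S(0)[v,v]\lesssim\tau\mathcal E(w)$. ∎

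At an admissible state put $p_j(y)=g_j(x+Ay)$, and attach the index $j$ to its quantities $a,\tau,S,W,\mathcal E$. Then
$$-p_j(0)=s_j+\tau_j,\qquad \rho_j^2=|a_j|^2+(s_j+\tau_j)^2.$$
We omit $j$ when discussing a single constraint.

**Lemma 2.4.** *There is $\kappa=\kappa(d)\in(0,\frac14]$ such that, at every admissible state and for every $w\in\mathcal H_s$,*
$$\frac1m\frac{d^2}{dt^2}\Big|_{t=0}\psi_j(x+tAv,Ae^{tB})\gtrsim\frac{\bar\omega_j}{s_j}\mathcal E_j(w)+\frac{\omega_j}{\rho_j^2}\big(|Ba_j|^2+\langle a_j,v\rangle^2\big).$$

*Proof.* Primes denote derivatives along this curve at $t=0$. The implied constants in this proof do not depend on $\kappa$. We have $s''=-\mathcal E(w)$. With $\sigma=-s'/s$,
$$\Gamma:=(-\log s)''=\mathcal E(w)/s+\sigma^2.$$
Since $s,\tau\le\rho$, Lemma 2.3 gives
$$\langle a,v\rangle^2+|S(0)v|^2+\rho\,\mathcal E(w)\lesssim s\rho\,\Gamma.\tag{7}$$

Along the curve, $\rho=|U|$ with $U(t)=(e^{tB}\nabla p(tv),\,p(tv))$. Its derivatives are
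$$U'=\big(Ba+S(0)v,\ \langle a,v\rangle\big),\qquad U''=\big(B^2a+2BS(0)v+D^3p(0)[v,v],\ S(0)[v,v]\big).$$
Lemmas 2.2(ii) and 2.1(i) give $|D^3p(0)[v,v]|+S(0)[v,v]\lesssim\mathcal E(w)$. Expanding and using (7),
$$|U'|^2+\langle U,U''\rangle=2|U'|^2-\langle a,v\rangle^2-|S(0)v|^2+O(\rho\,\mathcal E(w))=2|U'|^2+O(s\rho\,\Gamma).$$
Hence $(\log\rho)''=2\Delta+O(s\Gamma/\rho)$, where $\Delta=|U'|^2/\rho^2-(\rho'/\rho)^2\ge0$.

By (3), the error term multiplied by $\omega$ is $O(\kappa\bar\omega\Gamma)$. So for small $\kappa$,
$$\frac{\psi''}m=\bar\omega\Gamma+\omega\Big[(\log\rho)''+2q\Big(\frac{\rho'}\rho+\sigma\Big)^2\Big]\ge\frac{\bar\omega\Gamma}2+2\omega\Big[\Delta+\Big(\frac{\rho'}\rho+\sigma\Big)^2\Big].$$
On the other hand, (7) and $s\le\rho$ give
$$\frac{|Ba|^2+\langle a,v\rangle^2}{\rho^2}\lesssim\frac{|U'|^2}{\rho^2}+\Gamma\lesssim\Delta+\Big(\frac{\rho'}\rho+\sigma\Big)^2+\Gamma.$$
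The lemma follows. ∎

From now on $\kappa$ is fixed. In Lemmas 2.5–2.8, $F$ is any monotone polynomial map of degree at most $d$. Let $\widetilde W$ and $\widetilde{\mathcal E}$ belong to the monotone map $F^z+\sum_j(\bar\omega_j/s_j)\nabla p_j$. Then
$$M=\widetilde W+\sum_j\omega_ja_ja_j^T/\rho_j^2.\tag{8}$$
Call an admissible state *balanced* if $\frac12I\preceq M\preceq2I$. This holds whenever $|H(z)|\le\frac12$.

**Lemma 2.5.** *At a balanced state, $\sum_j\bar\omega_j\le5n$, $\ \rho_j\lesssim s_j$ for all $j$, and*
$$\langle\mathcal Jw,w\rangle\gtrsim|w|^2/q\qquad(w\in\mathcal H_s).$$

*Proof.* By (8) and Lemma 2.3, $\sum_j\omega_j(\tau_j/s_j+|a_j|^2/\rho_j^2)\le2n$. If $r_j\ge1$, then $\rho_j\ge4s_j$, so either $\tau_j\ge s_j$ or $|a_j|^2\ge\frac34\rho_j^2$. The indices with $r_j<1$ have total weight at most $1$. Thus $\sum_j\omega_j\le4n$. In particular $r_j^{2q}\le4mn$, so $r_j\le2$ and $\rho_j\le2s_j/\kappa$.

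By (6), $\langle\mathcal Jw,w\rangle=\langle DG(0)w,w\rangle+\langle M,B^2\rangle$. This is the energy of $F^z$ plus the second derivative of $\Psi$ along the curve of Lemma 2.4. Therefore
$$\langle\mathcal Jw,w\rangle\gtrsim\widetilde{\mathcal E}(w)+\sum_j\frac{\omega_j}{\rho_j^2}\big(|Ba_j|^2+\langle a_j,v\rangle^2\big)\ge\langle M,B^2\rangle\ge\tfrac12|B|^2.$$
Lemma 2.2(i) gives
$$\widetilde W[v,v]\lesssim\widetilde{\mathcal E}(w)+\widetilde{\mathcal E}(0,B)\lesssim\widetilde{\mathcal E}(w)+q|B|^2.$$
With (8) we obtain $|v|^2\le2M[v,v]\lesssim q\langle\mathcal Jw,w\rangle$. ∎

**Lemma 2.6.** *There is $c>0$ such that, if $z$ is balanced and $|w_0|\le cq^{-2}$, then $z\oplus w_0$ is admissible and*
$$\Big|\frac{s_j(z\oplus w_0)}{s_j(z)}-1\Big|\lesssim\sqrt q\,|w_0|,\qquad\|\operatorname{sym}DG(w_0)\|\lesssim q^2,\qquad\|D^2G(w_0)\|\lesssim q^4.$$
*Moreover, $|A^T\nabla_x\Psi(z)|\lesssim\sqrt n$.*

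*Proof.* The matrix $W$ of $F^z$ satisfies $W\preceq2I$. By Lemma 2.2, $\Sigma=\operatorname{sym}D\widehat{F^z}$ has norm $O(q)$ on the ball of radius $1/10$. By Lemma 2.1(i), so does its derivative. The identity
$$\partial_j\partial_k(\widehat{F^z})_i=\partial_j\Sigma_{ik}+\partial_k\Sigma_{ij}-\partial_i\Sigma_{jk}$$
then gives $\|D^2\widehat{F^z}\|\lesssim q$ on that ball. It remains to treat $\Psi$.

Multiplying $g_j$ by a positive number changes $\psi_j$ by a constant. So assume $s_j(z)=1$. Then $|a_j|,\tau_j\lesssim1$ and $1\le\rho_j\lesssim1$. Put
$$Q_j=W_j+a_ja_j^T,\qquad e_j(w)^2=\mathcal E_j(w)+Q_j[v,v]+\operatorname{tr}(B^TQ_jB).$$
By (8) and $|a_j|\lesssim1$, we have $\sum_j\bar\omega_jQ_j\preceq O(1)I$. Apply Lemma 2.2(i) to $\nabla p_j$ and to $\sum_j\bar\omega_j\nabla p_j$. This gives
$$e_j(w)^2\lesssim q|w|^2,\qquad\sum_j\bar\omega_je_j(w)^2\lesssim q|w|^2,\qquad\sum_j\bar\omega_je_j(v,0)^2\lesssim|v|^2.\tag{9}$$

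Fix $j$, and let $f(w)$ be either of the polynomials $s(z\oplus w)$ and $\rho(z\oplus w)^2$. We claim that
$$|Df(0)w|\lesssim e(w),\qquad|D^2f(w_0)[w,w]|\lesssim e(w)^2\quad(|w_0|\le1/10).\tag{10}$$
For $s$, this follows from Lemmas 2.3 and 2.2(ii).

For $\rho^2=|V|^2+p(v)^2$, where $V=(I+B)^T\nabla p(v)$, write $b=\nabla p(v_0)$ and $T=I+B_0$. Lemma 2.2(ii) gives $S(y)\preceq O(1)W$ for $|y|\le1/10$. Hence
$$bb^T\preceq O(1)Q,\qquad |p(v_0)|+|V|\lesssim1,\qquad |D^3p(v_0)[v,v]|\lesssim W[v,v].$$
The derivatives of $V$ at $w_0$ in the direction $w$ are
$$V'=B^Tb+T^TS(v_0)v,\qquad V''=2B^TS(v_0)v+T^TD^3p(v_0)[v,v].$$
Thus $|V'|\lesssim e(w)$. Also $|\langle V,V''\rangle|\lesssim e(w)^2$, because $S(v_0)[BV,v]^2\lesssim\operatorname{tr}(B^TWB)\,W[v,v]$. The first two derivatives of $p(v)$ are $\langle b,v\rangle$ and $S(v_0)[v,v]$, which are $O(e(w))$ and $O(e(w)^2)$. This proves (10).

Now let $|w_0|\le cq^{-2}$, so that $e(w_0)\lesssim1$. Polarization in (10) gives $|Df(w_0)w|\lesssim e(w)$. Lemma 2.1(i) gives $|D^3f(w_0)[w,w,w]|\lesssim e(w)^2|w|$. In particular, $s$ and $\rho^2$ change by $O(\sqrt q\,|w_0|)$, which is at most $1/(10q)$ for small $c$.

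In this range, the partial derivatives of $\psi/m$ of order $k\le3$ with respect to $(s,\rho^2)$ are $O(q^{k-1}\bar\omega)$. The chain rule yields
$$\frac{|D\psi[w]|}m\lesssim\bar\omega\,e(w),\qquad\frac{|D^2\psi[w,w]|}m\lesssim q\,\bar\omega\,e(w)^2,\qquad\frac{|D^3\psi[w,w,w]|}m\lesssim q^3\bar\omega\,e(w)^2|w|.$$
Sum over $j$, use (9), and polarize to obtain the bounds on $G$. The last assertion follows from the first of these three estimates, the Cauchy–Schwarz inequality, (9) and $\sum_j\bar\omega_j\le5n$. ∎

The skew part of $DG$ may be arbitrarily large. The next lemma shows that this does no harm.

**Lemma 2.7.** *There is $c_1>0$ such that the following holds with $\theta=c_1q^{-6}$. If $z$ is admissible and $|H(z)|\le\theta$, then the Newton step is defined, $z\oplus w$ is admissible, and*
$$|H(z\oplus w)|\le\frac{|H(z)|^2}{2\theta}.$$
*Repeated steps converge to an admissible zero $(\bar x,\bar A)$ of $H$, and $|A^{-1}(\bar x-x)|\lesssim q|H(z)|$.*

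*Proof.* By Lemma 2.5, $\mathcal J$ is invertible and $|w|\lesssim q|H(z)|$. For small $c_1$, Lemma 2.6 applies and gives
$$G(w)=G(0)+DG(0)w+O(q^4|w|^2).$$
By (6), $|G_1(w)|\lesssim q^4|w|^2$.

For the second component, let $K$ be the skew part of $G_2(0)$. Subtract $\frac37Ky$ from $F^z(y)$. This preserves $\operatorname{sym}DG$ and $D^2G$, and it subtracts $K(I+B)$ from $G_2(w)$. It therefore changes neither the second component of (5) nor its linearization. So we may assume $G_2(0)=M$.

Put $Z=DG_2(0)w$. By (6), the second component of (5) equals $\operatorname{sym}(BZ)+O(q^4|w|^2)$, and $|\operatorname{sym}Z|\le|H(z)|+2|w|$.

For a skew matrix $\Xi$, rotation invariance gives $G(0,e^{t\Xi}-I)=(G_1(0),Me^{t\Xi})$. Hence $DG(0)(0,\Xi)=(0,M\Xi)$, and
$$\langle Z,\Xi\rangle=2\langle(\operatorname{sym}DG(0))w,(0,\Xi)\rangle-\langle M\Xi,B\rangle\lesssim q^2|w||\Xi|.$$
Thus $|Z|\lesssim|H(z)|+q^2|w|$. It follows that $|H(z\oplus w)|\lesssim q^6|H(z)|^2$, which is the stated bound when $c_1$ is small.

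Under repetition the residual at least halves at each step, so $\sum_k|w_k|\lesssim q|H(z)|$. The states therefore converge, and $\bar A$ is invertible. By the first estimate of Lemma 2.6, each $s_j$ has a positive limit. ∎

**Lemma 2.8.** *At a balanced state, $\langle\nabla_x\Psi(z),y-x\rangle\le O(n)$ for every $y\in\tilde C$.*

*Proof.* Put $v=A^{-1}(y-x)$. Fix $j$ and normalize $s=1$, so that $\rho\lesssim1$. Let
$$P(y')=p(y')-p(0)-\langle a,y'\rangle,\qquad L=-p(0)-\langle a,v\rangle.$$
Since $p(v)\le0$, we have $L\ge P(v)\ge0$. The polynomial $t\mapsto S(tv)[v,v]$ is nonnegative, and its integral against $1-t$ over $[0,1]$ is $P(v)$. Hence $S(0)[v,v]\lesssim L$, and $P(tv)\lesssim t^2L$ for $t\in[0,1]$.

As $P$ is convex and nonnegative,
$$t\,\mathbb E\langle\nabla P(\eta),v\rangle\le P(tv)+\mathbb E\langle\nabla P(\eta),\eta\rangle=P(tv)+\operatorname{tr}W.$$
A small constant $t$ gives $\mathbb E\langle\nabla P(\eta),v\rangle\le L/4+O(1)$. So the derivatives in the direction $(v,0)$ satisfy
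$$-s'\le-\tfrac34L+O(1),\qquad\rho'\le|S(0)v|+|\langle a,v\rangle|\le2L+O(1).$$
By (3) and $\kappa\le\frac14$, we get $\psi'/m=-\bar\omega s'+\omega\rho'/\rho\le O(\bar\omega)$. Sum over $j$. ∎

We now return to the family (4) and show that its zeros have bounded centres.

**Lemma 2.9.** *Under Assumption 1, every admissible state with $|H_\mu(z)|\le\theta$ satisfies*
$$\sqrt\alpha\,|x-x^{(0)}|+\frac R\mu|h(x)|\lesssim\sqrt n,\qquad\sqrt\alpha\,\|A\|+\frac R\mu\|\nabla h^TA\|\lesssim1.\tag{11}$$

*Proof.* The second bound follows from $M\preceq2I$. By that bound and Lemma 2.7, it suffices to prove the first one when $H_\mu(z)=0$. In that case put $\bar u=\mathbb E\,\Box u(X)$. Lemma 2.8 gives, for $y\in\tilde C$,
$$\frac1\mu\langle\bar u,x-y\rangle+\frac{R^2}{\mu^2}\langle h(x),h(x)-h(y)\rangle+\alpha\langle x-x^{(0)},x-y\rangle\le O(n).\tag{12}$$
Since $M=I$, we have $\mathbb E\langle\Box u(X),X-x\rangle\le n\mu$. Averaging the inequality $\langle\Box u(X)-\Box u(y),X-y\rangle\ge0$ therefore gives
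$$\langle\bar u-\Box u(y),y-x\rangle\le n\mu\qquad(y\in\mathbb R^n).\tag{13}$$
So (12) remains true with $\Box u(y)$ in place of $\bar u$.

Write $t_1=R|h(x)|/\mu$ and $t_2=\sqrt\alpha\,|x-x^{(0)}|$.

(a) If $\mu\ge\mu_0$, take $y=x^{(0)}$. By the definition of $\mu_0$ and $\alpha^{-1/2}\le R$, we obtain $t_1^2-t_1+t_2^2-t_2\le O(n)$.

(b) If $\mu\le\mu_0$, take $y=x^*$. By (2), the convexity of $g$ and $g(x)\le0$, we have $\langle\Box u(x^*),x-x^*\rangle\ge-\langle\beta^*,h(x)\rangle$. Since $\alpha R^2\le2$, we obtain $t_1^2-t_1+t_2^2-\sqrt2\,t_2\le O(n)$.

In both cases $t_1+t_2\lesssim\sqrt n$. ∎

**Theorem 2.10.** *Suppose that Assumption 1 holds, and let $\varepsilon\in(0,1)$. Let $\Lambda\ge2$ be an upper bound for $n$, $m$, $l$, $R$, $1/\varepsilon$, $|x^{(0)}|$, all $1/|g_j(x^{(0)})|$, and the absolute values of the coefficients of $\Box u$, $g$ and $h$. Then*
$$O\big(\sqrt n\,\log^6(4mn)\,\log\Lambda\big)$$
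*Newton steps (6), for a sequence of values of $\mu$ fixed in advance, produce a point $x$ with $g(x)<0$, $|h(x)|\le\varepsilon$ and*
$$\langle\Box u(x),y-x\rangle\ge-\varepsilon(1+|y-x|)\quad\text{whenever } g(y)\le0,\ |h(y)|\le|h(x)|.\tag{14}$$
*The implied constant depends only on $d$. For fixed $d$, each step takes a number of arithmetic operations polynomial in $n$, $m$ and $l$. As $\varepsilon\to0$, the outputs stay bounded and all their cluster points are variational equilibria.*

Inequality (14) covers every $y\in C$. By convexity of $u_i$ in $x^i$, it also shows that no player gains more than $\varepsilon(1+|y-x|)$ by a unilateral move to a point $y$ as in (14).

*Proof.* **Start.** Take $\mu=\Lambda^{k}$ with $k$ a large constant, $x=x^{(0)}$ and $A=(3/(7\alpha))^{1/2}I$. Then $\|A\|\le\Lambda^{O(1)-k/2}$. For large $k$ we have $s_j\ge\frac12|g_j(x^{(0)})|$ and $\rho_j\le2|g_j(x^{(0)})|$, so the state is admissible and $r_j\le1$.

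The last term of (4) contributes $0$ to the first component of $H_\mu$ and $I$ to $M$. All other contributions are at most $\Lambda^{O(1)}\|A\|$. Hence $|H_\mu(z)|\le\theta/2$ for large $k$.

**Continuation.** Suppose that $|H_\mu(z)|\le\theta/2$. We claim that each of the three terms of (4) contributes $O(\sqrt n)$ to $H_\mu(z)$.

Its contribution to $M$ lies between $0$ and $2I$, so it has norm at most $2\sqrt n$. In the first component, the contributions of the last two terms are $O(\sqrt n)$ by (11). The contribution of $\Psi$ is $O(\sqrt n)$ by Lemma 2.6. The whole first component has norm at most $\theta$, so the contribution of $\Box u/\mu$ is $O(\sqrt n)$ too.

Replacing $\mu$ by $(1-\delta)\mu$ multiplies the three coefficients in (4) by factors $1+O(\delta)$. It therefore changes $H_\mu(z)$ by $O(\delta\sqrt n)$. Take $\delta$ to be a small constant times $\theta/\sqrt n$. The new residual is at most $\theta$, and by Lemma 2.7 one Newton step brings it back to at most $\theta/2$.

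For any constant $k'$, we thus reach a value $\mu\in[\frac12\Lambda^{-k'},\Lambda^{-k'}]$ in $O(\sqrt n\,q^6\log\Lambda)$ steps.

**End.** Keep this $\mu$ and take $O(\log\Lambda)$ further steps. By Lemma 2.7 and $\|A\|\lesssim R$, the resulting centre $x$ satisfies $|x-\bar x|\le\mu$, where $(\bar x,\bar A)$ is a zero of $H_\mu$. Admissibility gives $g(x)<0$. By (11),
$$|h(x)|+|h(\bar x)|\lesssim\mu\sqrt n/R,\qquad |x-x^{(0)}|+|\bar x-x^{(0)}|\lesssim R\sqrt n.$$
For $y$ as in (14), inequality (12) at $(\bar x,\bar A)$ gives
$$\langle\bar u,\bar x-y\rangle\le O(n\mu)\,(1+|y-\bar x|).$$

The map $\Box u$ and its derivative are bounded by $\Lambda^{O(1)}$ on the unit ball about $\bar x$. Apply (13) at $(\bar x,\bar A)$ to all points at distance $\sqrt\mu$ from $\bar x$. This gives $|\bar u-\Box u(\bar x)|\le\Lambda^{O(1)}\sqrt\mu$. Consequently
$$\langle\Box u(x),x-y\rangle\le\Lambda^{O(1)}\sqrt\mu\,(1+|y-x|).$$
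A large $k'$ now gives (14) and $|h(x)|\le\varepsilon$. The outputs lie within $O(R\sqrt n)$ of $x^{(0)}$, and passing to the limit in (14) proves the assertion about cluster points.

Finally, to form (6) we expand polynomials of degree $O(d)$ in $\eta$, substitute the moments of $\eta$, and evaluate rational expressions. The system has order $n+n(n+1)/2$. For fixed $d$, this takes polynomially many operations. ∎

The method has no branching, and linear systems can be solved in polylogarithmic arithmetic depth [8]. For fixed $d$, its parallel arithmetic time is therefore $\sqrt n\log\Lambda$ times a polylogarithm of $n+m+l$, on polynomially many processors.

Taking $F=0$ gives the second main result. Recall from [19] that a *self-concordant barrier with parameter $\vartheta$* on an open convex set is a convex $C^3$ function $\varphi$ that tends to $+\infty$ at the boundary and satisfies
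$$|D^3\varphi[v,v,v]|\le2\,(D^2\varphi[v,v])^{3/2},\qquad(D\varphi[v])^2\le\vartheta\,D^2\varphi[v,v].$$

**Theorem 2.11.** *Let $g_1,\dots,g_m$ be convex polynomials of degree at most $d$. Suppose that $\tilde C^0\ne\emptyset$ and that $\tilde C$ contains no line. For $x\in\tilde C^0$ put*
$$\varphi(x)=\min\{\Psi(x,A)-\log|\det A|\ :\ (x,A)\text{ admissible}\}.$$
*The minimum is attained, and $AA^T$ is the same for all minimizers. For a constant $K_d$ depending only on $d$, the function $K_dq^{11}\varphi$ is a self-concordant barrier on $\tilde C^0$ with parameter $O(n\log^{12}(4mn))$.*

*Proof.* Write $\Phi=\Psi-\log|\det A|$. Small matrices $A$ are admissible for $x\in\tilde C^0$.

Let $\mathcal K\subset\tilde C$ be compact. For $x\in\mathcal K$ and $|v|=1$, the continuous function
$$\sum_j\big(\mathbb Eg_j(x+\eta_1v)-g_j(x)+|\langle\nabla g_j(x),v\rangle|\big)$$
is positive. Otherwise every $g_j$ would be constant on the line $x+\mathbb Rv$. Let $\chi>0$ be its minimum.

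Take $v$ to be a leading left singular vector of $A$. When $\|A\|\ge1$, Jensen's inequality and convexity give $\sum_j(\tau_j+|a_j|)\ge\chi\|A\|$. Since $\tau_j,|a_j|\le\rho_j$ and $s_j\le-g_j(x)$, there is $\chi'>0$, depending on $\mathcal K$ and $g$, such that
$$\Phi(x,A)\ge-\frac1m\sum_j\log s_j+\chi'\big(\|A\|^{2q}-1\big)-\log|\det A|$$
for all admissible states with $x\in\mathcal K$. Thus the sublevel sets of $\Phi(x,\cdot)$ are compact, and the minimum is attained. The same inequality shows that $\varphi\to+\infty$ at the boundary.

The function $\Phi$ depends on $A$ only through $AA^T$. Any two such matrices are joined by a curve $Ae^{tB}$ with $B$ symmetric. Along this curve each $s_j$ is concave, so admissibility is preserved between admissible endpoints, and $\Phi$ is convex by Lemma 2.4.

At a critical point of $\Phi(x,\cdot)$ we have $M=I$, with $F=0$. The Hessian of $f(w)=\Phi(z\oplus w)$ on $\mathcal H_s$ is then $\langle\mathcal Jw,w\rangle\gtrsim|w|^2/q$. Hence the critical value of $AA^T$ is unique. By the implicit function theorem it depends smoothly on $x$.

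Fix $v$, and let $w=(v,B)\in\mathcal H_s$ be the tangent at $t=0$ to the curve of minimizers over $x+tAv$. Both $Df(0)$ and $D^2f(0)[w,\cdot]$ vanish on all directions $(0,B')$. Therefore the derivatives of $t\mapsto\varphi(x+tAv)$ at $0$ are
$$\varphi'=\langle A^T\nabla_x\Psi,v\rangle,\qquad\varphi''=D^2f(0)[w,w],\qquad\varphi'''=D^3f(0)[w,w,w].$$
Lemmas 2.5 and 2.6 now give
$$|\varphi'''|\lesssim q^4|w|^3\lesssim q^{11/2}(\varphi'')^{3/2},\qquad(\varphi')^2\lesssim n|v|^2\lesssim nq\,\varphi''.$$
Multiplying $\varphi$ by $K_dq^{11}$ finishes the proof. ∎

**Remark 2.12.** The minimizing matrix is computed by the same steps. Fix $x$, impose $v=0$ in (6), and keep only the matrix equation. The proof of Lemma 2.7 applies unchanged.

Take $F(y)=\alpha(y-x)$ and start with a large $\alpha$, as in Theorem 2.10. Decrease $\alpha$ by the factor $1-\delta$ at each step, until setting $\alpha=0$ changes the residual by at most $\theta/2$. Newton's method then converges quadratically to a minimizer.

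This process terminates. At balanced states $|a_j|+\tau_j\lesssim s_j$, so Lemma 2.2(ii) gives $x+Ay\in\tilde C$ for $|y|\le c$. This bounds $\|A\|$, because $\tilde C$ contains no line. If $\tilde C$ has diameter at most $\Lambda$, and $\Lambda$ also bounds the data as in Theorem 2.10 with $x$ in place of $x^{(0)}$, then $O(\sqrt n\,q^6\log\Lambda)$ steps give a residual of at most $1/\Lambda$.

## 3. Examples

The following examples are worked by hand. We report no numerical experiments.

**Example 3.1** (constraints that are not shared). Consider
$$\min_{x_1}\ \tfrac12x_1^2\ \ \text{s.t.}\ \ x_1\le2x_2-1;\qquad\qquad\min_{x_2}\ \tfrac12x_2^2\ \ \text{s.t.}\ \ x_2\le2x_1-1.$$
The data are smooth and convex, each player's constraint has derivative $1$ in that player's variable, and $(2,2)$ is strictly feasible. The map $\Box u(x)=x$ is coercive. Thus assumptions (C1′)–(C4′) of [10] hold. Equations can be added through extra variables fixed at zero.

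Every feasible point has $x_1,x_2\ge1$, and at such a point player 1 prefers the feasible choice $0$. So there is no equilibrium. Those assumptions therefore cannot ensure convergence when the players have different coupling constraints.

**Example 3.2** (failure of the classical conditions). For $f=-\log(1-x^4)$, the ratio $|f'''|/(f'')^{3/2}$ is unbounded as $x\to0$. Hence no positive multiple of $f$ is self-concordant. In our homotopy, $x^4-1$ is replaced by
$$\mathbb E(x+A\eta)^4-1=x^4+14A^2x^2+\tfrac{93}5A^4-1,$$
whose second derivative in $x$ is at least $28A^2$.

Similarly, for $F(x)=(x-1)^3$ on $x\ge0$, the derivative vanishes at the interior point $1$, while the Taylor remainder $v^3$ does not. So the remainder is not bounded by any multiple of $F'(1)v^2$, as a scaled Lipschitz condition would require. Theorem 2.10 covers both kinds of degeneracy in any dimension.

**Example 3.3** (an arbitrary initial point). The perturbed equation also removes the need for (A2). Add a player with zero cost and one variable $t$. Replace the inequalities by $g_j(x)-t\le0$ and add the equation $t=0$.

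Any $x^{(0)}$, together with $t^{(0)}=1+\max(0,\max_jg_j(x^{(0)}))$, satisfies the new inequalities strictly. A solution of (2) extends to the new game, with multiplier $\sum_j\lambda_j^*$ for the new equation. If $R$ is enlarged to cover this multiplier and $t^{(0)}$, Theorem 2.10 applies, and its output satisfies $g_j(x)<\varepsilon$.

**Example 3.4** (the order of the barrier parameter). For $m$ convex quadratic inequalities, Theorem 2.11 gives the parameter $O(n\log^{12}(4mn))$. The logarithmic barrier gives $m$, and [4] gives $O(\sqrt{mn})$. Every self-concordant barrier on the cube $[-1,1]^n$ has parameter at least $n$ [19, Proposition 2.3.6]. Hence the bound of Theorem 2.11 is optimal up to its logarithmic factor and the constant depending on $d$.

## 4. Conclusion

For monotone, jointly convex games with polynomial data of fixed degree, a homotopy reaches an approximate equilibrium in $\sqrt n$ Newton steps up to logarithmic factors. This is the order known for linear programming. The feasible set may be unbounded, and the initial point may violate the equations. The number of constraints and the assumed bound on a KKT solution enter only through logarithms. The same construction gives a nearly optimal self-concordant barrier for convex polynomial inequalities.

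The results require monotonicity and convexity on all of $\mathbb R^n$, and we have not optimized the dependence on the degree. Operations are counted in exact arithmetic. Since each linear system has order $O(n^2)$, we do not claim an improvement over cutting plane methods in total sequential time.

## References

[1] A. A. Ahmadi and P. A. Parrilo, A convex polynomial that is not sos-convex, *Math. Program.*, 135 (2012), 275–292.

[2] M. M. Alves, J. M. Pereira and B. F. Svaiter, A search-free $O(1/k^{3/2})$ homotopy inexact proximal-Newton extragradient algorithm for monotone variational inequalities, arXiv:2308.05887.

[3] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[4] K. M. Anstreicher, The volumetric barrier for convex quadratic constraints, *Math. Program.*, 100 (2004), 613–662.

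[5] S. Bubeck and R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, *Proc. COLT*, 2015.

[6] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655.

[7] E. Challis and D. Barber, Gaussian Kullback–Leibler approximate inference, *J. Mach. Learn. Res.*, 14 (2013), 2239–2286.

[8] L. Csanky, Fast parallel matrix inversion algorithms, *SIAM J. Comput.*, 5 (1976), 618–623.

[9] F. Facchinei and C. Kanzow, Generalized Nash equilibrium problems, *Ann. Oper. Res.*, 175 (2010), 177–211.

[10] X. Fan, L. Jiang and M. Li, Homotopy method for solving generalized Nash equilibrium problem with equality and inequality constraints, *J. Ind. Manag. Optim.*, 15 (2019).

[11] J. W. Helton and J. Nie, Semidefinite representation of convex sets, *Math. Program.*, 122 (2010), 21–64.

[12] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

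[13] B. Jansen, K. Roos, T. Terlaky and A. Yoshise, Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems, *Math. Program.*, 78 (1997), 315–345.

[14] M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet, Variational inference via Wasserstein gradient flows, *Proc. NeurIPS*, 2022.

[15] Y. T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033.

[16] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.*, 63 (1978), 207–212.

[17] J. J. Moré and Z. Wu, Global continuation for distance geometry problems, *SIAM J. Optim.*, 7 (1997), 814–836.

[18] E. Nelson, The free Markoff field, *J. Funct. Anal.*, 12 (1973), 211–227.

[19] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[20] F. A. Potra and Y. Ye, Interior-point methods for nonlinear complementarity problems, *J. Optim. Theory Appl.*, 88 (1996), 617–642.

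[21] J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, 33 (1965), 520–534.

[22] L. Slot, D. Steurer and M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, preprint, 2025.

[23] Q. Xu, X. Dai and B. Yu, Solving generalized Nash equilibrium problem with equality and inequality constraints, *Optim. Methods Softw.*, 24 (2009), 327–337.

[24] B. Yu, Q. Xu and G. Feng, On the complexity of a combined homotopy interior method for convex programming, *J. Comput. Appl. Math.*, 200 (2007), 32–46.

[25] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462.
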